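# Simply Connected Regions of High Dimension Share Their Topology Representing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The competitive Hebb rule of Martinetz and Schulten turns a set of pointers on a feature manifold into a graph, the topology representing network. We ask what this graph, without the pointer positions, reveals about the manifold at arbitrarily fine resolution. It reveals the fundamental group. We prove that for simply connected regions of high dimension it need not reveal anything else. Let $M\subset\mathbb R^D$ and $M'\subset\mathbb R^{D'}$ be compact, simply connected, full-dimensional regions with smooth boundary, with $D,D'\ge 28$. Then for every $\varepsilon>0$ there are pointer sets of resolution $\varepsilon$ on $M$ and on $M'$ for which the rule forms the same graph. This graph is a perfectly topology preserving map of both regions, and it survives small displacements of the pointers. Hence the network determines neither the dimension nor any Betti number beyond the first, however fine the resolution. The pointer sets are strongly inhomogeneous, as they must be when $M$ and $M'$ are not homeomorphic.*

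**Keywords**—Competitive Hebb rule, Induced Delaunay triangulation, Topology representation, Witness complex, Dominated vertex, Neighborly polytope.

## 1. HEBBIAN NETWORKS AND THE TOPOLOGY OF FEATURE MANIFOLDS

Many learning systems replace a manifold $M$ of input patterns by finitely many prototypes, or *pointers*, together with a list of which pointers are neighbors. The *competitive Hebb rule* builds this list by connecting, for each pattern, the nearest pointer to the second nearest. Martinetz and Schulten (1994) proved that for dense pointers the result is the *induced Delaunay triangulation*, the graph that joins two pointers when their Voronoi polyhedra meet on $M$. They called this graph a perfectly topology preserving map, and their simulations show its connectivity adapting to the dimension and shape of $M$. The rule underlies the growing neural gas (Fritzke, 1995) and the witness complex (de Silva & Carlsson, 2004).

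This leaves a basic question. Once the pointers are dense enough, does the connectivity structure determine the topology of $M$?

Earlier work approaches the question from two sides. Work of the first kind examines particular complexes built on the graph. Restricted Delaunay and witness complexes are correct for finely sampled curves and surfaces (Edelsbrunner & Shah, 1997; Attali, Edelsbrunner, & Mileyko, 2007), but they can have local defects in higher dimensions (Oudot, 2008; Boissonnat et al., 2018). Such defects leave open that a better reading of the graph recovers $M$. Graphs defined by a distance threshold do allow such readings (Latschev, 2001; Dubin, Gorski, & Michelen, 2026).

Work of the second kind shows that different spaces can share a graph. Complete graphs are graphs of polytopes of different dimensions (Grünbaum, 2003), of many Delaunay triangulations (Gonska & Padrol, 2013), and of triangulations of all closed connected 3-manifolds (Walkup, 1970; Sarkaria, 1983). A complete graph, however, resolves nothing. At high resolution every edge must be short in both spaces at once. We know of no earlier example of two nonhomeomorphic manifolds that share networks at every resolution.

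We show that *any* two simply connected regions of dimension at least 28 do so. We work with full-dimensional regions because the density hypothesis of Martinetz and Schulten requires flat triangles inside $M$.

The idea is to hide a copy of a fine network of each region in a tiny cluster of pointers inside the other. Hiding a network requires additional pointers. These must be imitated in the first region, which requires further pointers, and so on. The main task is to make this exchange stop.

Section 2 states the results. Section 3 introduces two local operations on pointer sets, and Section 4 constructs a fine network to which they apply. Section 5 folds such a network into any dimension from 28 on. Section 6 assembles the common network.

## 2. WHAT A FINE NETWORK DETERMINES

DEFINITION 1. *A* region *is a compact connected $D$-dimensional submanifold $M\subset\mathbb R^D$ with smooth boundary. Let $S\subset\operatorname{int}M$ be finite. The* cell *of a pointer $a\in S$ is the part of its Voronoi polyhedron that lies in $M$. A* contact *of two pointers is a common point of their cells, and $G(S,M)$ is the graph that joins the pairs having a contact. A contact is* strict *if it lies in $\operatorname{int}M$ and in no third cell. The set $S$ is* stable *if every edge has a strict contact.*

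DEFINITION 2. *The set $S$ is* $\varepsilon$-fine *if every triangle formed by a point $x\in M$, a nearest pointer, and a second nearest pointer lies in $M$ and has diameter at most $\varepsilon$.*

An $\varepsilon$-fine set is dense in the sense of Martinetz and Schulten (1994, Definition 6). By their Theorems 2 and 3, $G(S,M)$ is a perfectly topology preserving map of $M$, and the Hebb rule forms only edges of this graph. If $S$ is stable and the patterns are drawn independently from a positive density on $M$, the rule almost surely forms all of them. The graph of a stable set is unchanged by small displacements of the pointers.

Let $K(G)$ denote the complex whose simplices are the cliques of $G$. We first record what standard arguments give.

THEOREM 1. *(a) If $\varepsilon$ is small enough, depending on the region $M$, then $\pi_1(K(G(S,M)))\cong\pi_1(M)$ for every $\varepsilon$-fine set $S$.*

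*(b) Let $S_j\subset M$ and $S'_j\subset M'$ have isomorphic graphs and be $\varepsilon_j$-fine and $\varepsilon_j'$-fine, with $\varepsilon_j,\varepsilon_j'\to0$. Suppose that distinct pointers are at least $c\varepsilon_j$ and $c\varepsilon'_j$ apart, respectively, for a fixed $c>0$. Then $M$ and $M'$ are bi-Lipschitz homeomorphic.*

*Proof.* (a) Cliques have diameter at most $\varepsilon$. The linear map $K(G)\to\mathbb R^D$, followed by the nearest point projection, therefore gives a map $f:K(G)\to M$. A partition of unity on slightly enlarged cells gives a map $g:M\to K(G)$ that sends the cell of $a$ into the open star of $a$. Since $f\circ g$ is close to the identity, $g$ is injective on $\pi_1$. Cells are star-shaped, and $g$ sends the path from $a$ through a contact to $b$ to a path homotopic to the edge $ab$. So $g$ is also surjective on $\pi_1$.

(b) Edges lie in $M$ and have length at most $\varepsilon_j$. By a volume count, a path of length $\ell\ge c\varepsilon_j$ meets $O(\ell/\varepsilon_j)$ cells. Thus $\varepsilon_j$ times the graph distance is uniformly comparable to the intrinsic distance of $M$, and likewise for $M'$. Comparing diameters bounds $\varepsilon_j/\varepsilon_j'$ above and below. The isomorphisms $S_j\to S_j'$ are therefore uniformly bi-Lipschitz, and a subsequence converges to a bi-Lipschitz homeomorphism. ■

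Our main theorem describes what happens without the homogeneity assumed in (b).

THEOREM 2. *Let $M\subset\mathbb R^D$ and $M'\subset\mathbb R^{D'}$ be simply connected regions, with $D,D'\ge28$. For every $\varepsilon>0$ there are stable $\varepsilon$-fine sets $S\subset M$ and $S'\subset M'$ with*

$$G(S,M)\cong G(S',M').$$

Together with Theorem 1(a), this shows that a region of dimension at least 28 shares arbitrarily fine networks with the ball of its dimension if and only if it is simply connected.

Theorem 2 applies to two balls of different dimensions, both at least 28. It also applies to a ball and a tube around a $k$-sphere, for any $k\ge2$ and large $D$. Hence no function of the graph returns the dimension, or the $k$th Betti number, for all sufficiently fine pointer sets on all regions. This holds even if the required fineness may depend on the region.

## 3. SPLITTING POINTERS ADDS DOMINATED UNITS

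We repeatedly use Carathéodory's curve (see Grünbaum, 2003)

$$\gamma(t)=(\cos t,\sin t,\cos2t,\sin2t)/\sqrt2 .$$

For $s\ne t$, some linear function attains its maximum on $\gamma$ exactly at $s$ and $t$, and both maxima are nondegenerate. Up to a constant, its value at $\gamma(u)$ is $-\sin^2\frac{u-s}2\sin^2\frac{u-t}2$. By trigonometric Hermite interpolation, $\gamma'(s)$, $\gamma'(t)$ and $\gamma(s)-\gamma(t)$ are linearly independent. Five equally spaced parameters give a regular simplex centered at the origin.

Two adjacent vertices of a graph are *twins* if all their other neighbors agree. To split a pointer into twins we need a flat that crosses all walls of its cell.

DEFINITION 3. *A* configuration *is a pointer set in which some pointers $a$ carry a* mark*, a linear subspace $N_a$ of dimension 1 or 4. For unmarked pointers put $N_a=0$. The* flat *of $a$ is $\Sigma_a=a+N_a^\perp$. The configuration is* good *if every edge $ab$ has a strict contact $x_{ab}\in\Sigma_a\cap\Sigma_b$ and the sum $N_a+N_b+\mathbb R(a-b)$ is direct.*

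Directness means that the two flats and the bisector are transversal. Hence a good edge stays good under small changes of pointers and marks. Nonedges persist by compactness. If $b$ is unmarked, directness is automatic, since for $a-b\in N_a$ no point of $\Sigma_a$ is equidistant from $a$ and $b$.

An edge between two unmarked pointers that lacks a strict contact can be *repaired*. Move both pointers slightly, and by equal amounts, toward a contact. If this contact lies on $\partial M$, also move it slightly toward their midpoint. For the pointer sets we use, this direction leads into $\operatorname{int}M$ (see Section 4).

These notions also make sense for pointers on the sphere $\mathbb S^D$, with empty caps in place of contacts. Indeed, $x\in\Sigma_a$ says that the sphere through $a$ with center $x$ is tangent to $N_a$. Directness says that the two incidences and the tangencies are independent linear conditions on the equation of a sphere. Both statements are invariant under stereographic projection.

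LEMMA 1. *Let $a$ have a mark of dimension $c$ in a good configuration. Each of the following changes of the graph can be made by adding pointers arbitrarily close to $a$. The configuration stays good, and no other adjacency changes.*

*(a)* Doubling. *Add a twin of $a$ with a mark of dimension $c$.*

*(b)* Pruning. *Let $J$ be a nonempty set of neighbors of $a$, with $|J|=1$ if $c=1$. Delete the edges from $a$ to $J$. Add $(c+1)|J|$ unmarked pointers, called* guards*, that are adjacent to each other, to $a$, and to all former neighbors of $a$.*

*The same holds on the sphere if $a$ has a non-neighbor.*

*Proof.* On the sphere, project from the non-neighbor. The cell of $a$ is then bounded, and the argument below applies.

Put $a=0$ and write $x=\delta n+y$, with $n\in N_a$, $y\in\Sigma_a$ and $\delta$ small. The new pointers have the form $a_j=\delta\tau_j+\delta^2\eta_j$, with unit vectors $\tau_j\in N_a$ and with $\eta_j\in N_a^\perp$. Up to an additive constant $O(\delta^2)$, the quantity $(\|x-a_j\|^2-\|x\|^2)/\delta^2$ equals

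$$f_j(n,y)=1-2\langle\tau_j,n\rangle-2\langle\eta_j,y\rangle. \tag{1}$$

The pointer $a$ itself has $f_0=0$.

For small $\delta$, edges not involving $a$ are unaffected, and an old pointer can be adjacent to $a_j$ only if it is $a$ or a neighbor of $a$. Suppose $f_j$ is the only smallest function at $(n,x_{ab})$. By transversality, $a_j$ and $b$ then have a strict contact on $\Sigma_b$ with this $n$ and with $y=x_{ab}+O(\delta)$. Similarly, if exactly two of the functions are smallest at $(n,y)$, with $y$ interior to the old cell, the two pointers have a strict contact.

(a) Let $C$ be the convex hull of $a$ and all $x_{ab}$. It meets the bisector of $a$ and $b$ only in $x_{ab}$. So near $x_{ab}$ there is a point $y_0\in\Sigma_a\setminus C$ interior to the cell. Choose $\eta_1$ so that $w(y)=1-2\langle\eta_1,y\rangle$ is positive on $C$ and zero at $y_0$. Choose any $\tau_1$, and a linear surjection $\Lambda:N_a^\perp\to N_a$ with $\Lambda y_0=0$. Give $a_1$ the flat

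$$n=w(y)\tau_1+\kappa\Lambda y,$$

with $\kappa>0$ small, shifted by $O(\delta^2)$ so that it contains $a_1$.

On $\Sigma_a$ we have $f_1=w$, and on the new flat we have $f_1=-w+O(\kappa)$. Since $w(x_{ab})>0$ and the new flat tends to $\Sigma_a$, both pointers have good edges to every $b$. Their two flats and their bisector are given, up to $O(\delta^2)$, by equations equivalent to $n=0$, $w=0$, $\Lambda y=0$. These are independent and hold at $(0,y_0)$. So the edge $aa_1$ is good.

(b) For each $b\in J$ choose $y_b\in\Sigma_a$ interior to the cell and close to $x_{ab}$. Let $2\langle\eta_b,y\rangle=1$ be the hyperplane of $\Sigma_a$ through $y_b$ parallel to the bisector of $a$ and $b$. Then $2\langle\eta_b,y\rangle$ exceeds 1 on that bisector, and is less than 1 at all $x_{ab'}$ and $y_{b'}$ with $b'\ne b$.

Assign to $b$ a group of $c+1$ guards whose vectors $\tau_j$ form a regular simplex centered at 0. For $c=4$ take all $\tau_j$ distinct and on one copy of $\gamma$. Put $\eta_j=\eta_b+\kappa\omega_j$, with $\kappa$ small. Here the $\omega_j$ of a group are distinct unit vectors with sum zero, orthogonal to $N_a$, $y_b$ and $\eta_b$. We check the adjacencies in turn.

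- On the new cell of $a$ all $f_j$ are nonnegative, up to $O(\delta^2)$. So $n$ is bounded there, and averaging over the group gives $2\langle\eta_b,y\rangle\le1+O(\delta^2)$. The edge $ab$ disappears.
- For $b'\notin J$, all $f_j$ with $j\neq0$ are positive at $(0,x_{ab'})$. The edge $ab'$ stays good.
- If $n$ is a large multiple of $\tau_j$, then $f_j$ alone is smallest at $(n,x_{ab'})$, for every former neighbor $b'$.
- Guard $j$ has a strict contact with $a$ on $\Sigma_a$. Take $y=(y_b+s\omega_j)/(1+2\kappa s)$ with $s>0$ small. Then $f_j(0,y)=0$, and the functions of all other guards are positive.
- Two guards $i,j$ have a strict contact. For $c=4$, take $y=0$ and a large $n$ that is maximal on $\gamma$ exactly at $\tau_i$ and $\tau_j$. For $c=1$, take $y$ slightly beyond $y_b$ and choose $n$ with $f_i=f_j<0$. ■

The next definition reverses the removal of dominated vertices, known as dismantling or strong collapse (Barmak & Minian, 2012).

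DEFINITION 4. *Let $H$ be a graph with a set $T$ of* active *vertices. The other vertices are* passive*. An* extension *of $(H,T)$ is obtained by adding active vertices one at a time. Each new vertex is joined to an active vertex, its* parent*, and to some of the current neighbors of that parent. A* blow-up *of a graph replaces each active vertex by a nonempty set of twins, its* copies*.*

LEMMA 2. *Let $A$ be an extension of $(H,T)$.*

*(a) Suppose a good configuration has as its graph a blow-up of $H$, and each parent in $H$ has a copy with a 4-dimensional mark. Then doubling and pruning produce a blow-up of $A$. Each new vertex has a copy with a 4-dimensional mark, and only parents acquire additional copies.*

*(b) Suppose a good configuration in a region has graph $H$, and the vertices of $T$ have 1-dimensional marks. Then doubling and pruning produce an extension $B$ of $A$ in which all active vertices of $A$ are marked. The vertices of $B\setminus A$ are unmarked, and each has as its parent one of the parents used in $A$.*

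*Proof.* (a) To add $v$ with parent $p$, double a marked copy of $p$. Prune from the new pointer all its neighbors that are copies of non-neighbors of $v$. The pruned pointer represents $v$, and the guards are copies of $p$.

(b) To add $v$ with parent $p$, double $p$ and call the new pointer $v$. Prune from it, one at a time, two kinds of neighbors: vertices of $A$ that are not adjacent to $v$ in $A$, and earlier guards whose parents are not adjacent to $v$ in $A$. Assign the parent $p$ to the guards so created. They need not be pruned, so the process ends.

Order the final vertices with $A$ first and the guards in order of creation. When a guard with parent $p$ is created, all its neighbors are equal or adjacent to $p$. A later vertex of $A$ stays adjacent to this guard only if it is adjacent to $p$. So $B$ is an extension of $A$. ■

The difference between the two parts is what stops the exchange. Part (b) creates uncontrolled additional vertices. Part (a) creates only twins, and twins can be imitated by doubling at no further cost.

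## 4. SIMPLY CONNECTED REGIONS CARRY FINE MARKED NETWORKS

We cannot expect to mark every pointer of a fine set. It suffices to mark a set $T$ with three properties.

- **(P1)** The clique complex of the subgraph on $T$ is connected and simply connected.
- **(P2)** The active neighbors of each passive vertex form a nonempty connected subgraph.
- **(P3)** Any two adjacent passive vertices have a common active neighbor.

Fineness will come from the following open condition, for a small $h>0$:

$$\begin{gathered}\text{all pointers are farther than } h \text{ from }\partial M,\\ \text{and each } x\in M \text{ has two pointers at distance less than } 3h.\end{gathered}\tag{2}$$

Near $\partial M$ the signed distance to the boundary has bounded second derivatives. So if $p$ lies on the segment between the two nearest pointers of $x$, the point $x+t(p-x)$ has depth at least $t(h-O(h^2))$ for $0\le t\le1$. Thus (2) implies $6h$-fineness, and it justifies the repair described in Section 3.

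THEOREM 3. *Let $M\subset\mathbb R^D$ be a simply connected region, $D\ge28$. For every small $h$ there is a good configuration satisfying (2), with 1-dimensional marks, whose graph $H$ and set $T$ of marked pointers satisfy (P1)–(P3).*

*Proof.* Choose a finite ordered set $P\subset M$, farther than $h$ from $\partial M$, such that every point of $M$ is at distance less than $3h$ from $P$. For each $v\in P$ choose a 2-dimensional subspace $E_v$. Off the *axis* $v+E_v^\perp$, let $\theta_v(x)$ be the polar angle of the projection of $x-v$ to $E_v$. We will choose finite sets $\Theta_v$ of angles, with gaps less than $\pi$. These divide space into closed *wedges* around the axis, separated by half-hyperplanes called *pages*.

All choices are generic. In particular, for any three points $u,v,w\in P$, the three planes and the lines spanned by $u-v$ and $u-w$ form a direct sum. By Sard's theorem we may also assume that the following meet transversally: $\partial M$, any Voronoi face shared by $u$ and $v$, the axis or a page of $u$, and the axis or a page of $v$.

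*Choice of the angles.* For $v<u$, the strict contacts of $v$ and $u$ that lie off both axes form finitely many components $F$. The map $(\theta_v,\theta_u)$ is open on $F$. Let $R_F$ be its image, and let $I_F=\theta_v(F)$, a connected open subset of the circle. Call a component of the set of interior points with exactly three nearest members of $P$ a *ridge*. We require:

1. $\Theta_v$ meets $I_F$.
2. If $\theta_1,\theta_2\in\Theta_v\cap I_F$ are equal or consecutive along $I_F$, some $\theta'\in\Theta_u$ has $(\theta_1,\theta'),(\theta_2,\theta')\in R_F$.
3. Every ridge has a point off the axes that lies on a page of each of its three nearest members.

The triple of angles is an open map on a ridge. So condition 3 holds once each $\Theta_v$ meets certain open arcs, which we fix in advance.

Now choose the sets in the order of $P$. When $v$ is reached, condition 1, condition 3, and condition 2 for earlier points ask only that $\Theta_v$ meet finitely many nonempty open sets. Choose such angles, avoiding the endpoints of all $I_F$. Next, bracket each such endpoint by two very close angles. Finally, subdivide finely outside the brackets.

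The open sets $\{\theta:(\theta,\theta')\in R_F\}$ cover $I_F$. The brackets inside $I_F$ are short, and the remaining arcs that meet $I_F$ are compact subsets of it. So any two consecutive angles in $I_F$ lie in a common member of this cover. Condition 2 has thereby become a requirement that the later set $\Theta_u$ meet certain nonempty open sets. All these choices tolerate a generic perturbation.

*The pointers.* Circumscribe about the unit circle of $E_v$ the polygon with outer edge normals at the angles $\theta\pm\lambda$, $\theta\in\Theta_v$. Its vertices $\xi_j$ correspond alternately to pages and to wedges. Place a copy of $\gamma$ in $E_v^\perp$, choose distinct $t_j$, and replace $v$ by the cluster

$$v+\delta\,(\xi_j+\kappa\gamma(t_j)).$$

Mark each page pointer with the line spanned by $e_j+\kappa\gamma'(t_j)$, where $e_j$ is a unit normal of the page. Take first $\lambda$, then $\kappa$, then $\delta$ small. Condition (2) holds.

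Each cluster is a clique with good edges. Indeed, let $y$ be a short vector in the span of $\gamma$ that is maximal exactly at $t_i$ and $t_j$. In the limit $\delta\to0$, the point $v+y$ lies on the bisector and on both flats, and these are transversal by the properties of $\gamma$.

Contacts between different clusters converge to contacts of $u$ and $v$ that lie in the corresponding pages or wedges. Conversely, suppose such a point exists. By transversality there is then one in a component $F$, interior to any wedge involved, and it yields a good edge. So the configuration is good, and adjacency between clusters can be read off from the pages and wedges.

*(P2) and (P3).* Let $v<u$, and let a wedge $w$ of $v$ meet $F$. By condition 1 and connectedness, $I_F$ contains the angle of a page bounding $w$. By condition 2, some page of $u$ is adjacent both to this page and to $w$. It is also adjacent to every wedge of $u$, which gives (P3) between clusters. Within a cluster (P3) is clear.

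The same page of $u$ links the active neighbors of $w$ in cluster $u$ to those in cluster $v$. For a wedge of $u$, each adjacent page of $v$ is adjacent to a page of $u$, again by condition 2. This gives (P2).

*(P1).* The pages of a cluster form a clique. By condition 2, the edges between pages that arise from one component $F$ form a nonempty connected graph. Two such edges with a common end span a triangle. So all of them give the same homotopy class of passage between the two cliques.

A generic path in $\operatorname{int}M$ therefore determines a class of edge paths on $T$. Since the cells of $P$ are star-shaped, every edge loop arises from a loop in $\operatorname{int}M$. A generic contraction of this loop avoids all sets of codimension three, including the traces of the axes on the walls. It expresses the edge loop as a product of conjugates of loops around ridges. By condition 3, each of these is homotopic to the boundary of a triangle on $T$. ■

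## 5. FINE NETWORKS CAN BE FOLDED INTO 28 DIMENSIONS

The graph of Theorem 3 may come from a region of any large dimension and any homology. We now place an extension of it on a sphere of prescribed dimension.

THEOREM 4. *Let $(H,T)$ be a finite graph satisfying (P1)–(P3), and let $D\ge28$. There is a good configuration on $\mathbb S^D$ whose graph is an extension of $(H,T)$, and in which every vertex of $T$ and every parent has a 4-dimensional mark.*

The proof occupies this section. Put $k=D-23\ge5$ and $n=k+4$. Each of the five steps extends the graph of the previous one.

### 5.1. A Collapsible Complex

The first step is modeled on coset enumeration (Todd & Coxeter, 1936). Provide each active vertex with an unlimited supply of twins, and write $\bar x$ for the original of $x$. Starting from a spanning tree on $T$, we *build* edges of the blow-up by two moves:

- attach a new twin by a single edge;
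- add an edge that closes a triangle with two edges already built.

Every edge $uw$ on $T$ can be built. By (P1), the tree path from $u$ to $w$ can be turned into the edge $uw$ by repeatedly inserting or deleting the middle one of three consecutive terms that form a clique, repetitions allowed. We follow these changes with a walk along built edges. For an insertion, attach a new twin to one of its two neighbors in the walk and close the triangle. For a deletion, close the triangle if necessary.

Only finitely many twins have been used. All remaining edges among them can now be built without new twins. Suppose $y$ was attached to $x$, and inductively $x$ is joined or equal to $\bar x$. Build $x\bar y$ through $\bar x$, and then $y\bar y$ through $x$. Once every twin is joined to its original, any edge $yz$ is obtained by building $y\bar z$ through $\bar y$, and then $yz$ through $\bar z$.

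Let $H_1$ be $H$ together with these twins. The built edges and the triangles used to build them form a 2-complex $L_0$, whose graph is the active part of $H_1$. Reversing the moves shows that $L_0$ is collapsible.

For each passive vertex $w$, use (P2) to choose a spanning tree of its active neighbors, and add the cone from $w$ over this tree. For each edge $ww'$ between passive vertices, use (P3) to add one triangle $ww'a$ with $a$ active. The resulting 2-complex $L$ has graph $H_1$.

### 5.2. A Cover of a Cube by Convex Sets

We next construct convex polytopes in a cube $Q\subset\mathbb R^k$ such that their intersection graph is an extension of $H_1$ and the active ones cover $Q$.

We begin with the representation of complexes due to Wegner and Perel'man (see Tancer, 2013). Give each vertex $a$ a different real number $t_a$, and put

$$f_a(x)=t_a^6+x_1t_a+\dots+x_5t_a^5 .$$

For each face $\sigma$ of $L$ there is a point $p_\sigma$ at which exactly the $f_a$ with $a\in\sigma$ are smallest. It is given by the coefficients of a nonnegative monic sextic whose real zeros are these $t_a$. Choose such points for all faces except the edges between passive vertices, and put

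$$C_\sigma=\operatorname{conv}\{p_\rho:\rho\supseteq\sigma\}.$$

On $C_a$ the function $f_b-f_a$ is nonnegative and vanishes exactly on $C_{ab}$. Hence $C_\sigma=\bigcap_{a\in\sigma}C_a$, this set is a face of each such $C_a$, and the $C_a$ have intersection graph $H_1$. Let $X$ be their union, and $X_0$ the union of the active ones.

We use the following standard facts (Hudson, 1969; Rourke & Sanderson, 1972).

- A cone collapses to any subcone, and also to its base if the base is collapsible.
- The join of a collapse with a fixed polyhedron is a collapse.
- A PL ball collapses to any collapsible polyhedron in its interior. Indeed, a regular neighborhood of the polyhedron is a ball, and the closure of its complement is a collar.
- After subdivision, every collapse is a sequence of elementary simplicial collapses.

For active $a$, collapse $C_a$ to the cone from $p_a$ over the faces $C_{ab}$ with $b$ active. Then collapse each such $C_{ab}$, together with the two cones over it, to the cone from $p_{ab}$ over the points $p_{abc}$ with $c$ active. What remains of $X_0$ is the barycentric subdivision of $L_0$. So $X_0$ is collapsible.

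For passive $w$, the set $C_w\cap X_0$ consists of the polytopes $C_{wa}$, glued at single points in the pattern of a tree. It is therefore collapsible, and $C_w$ collapses to it by way of the cone from $p_w$. Two passive polytopes meet only inside $X_0$. Hence $X$ collapses to $X_0$, and a cube $Q$ with $X$ in its interior collapses to $X$.

Now undo these collapses, starting from $X_0$. We maintain a family of active convex sets whose union is the current polyhedron.

Each step adds a simplex $\sigma$ that meets the current polyhedron in all its facets but one. Let $r$ project $\sigma$ onto these facets, in the direction from the barycenter of the free facet to the opposite vertex. For each attached facet $\varphi$ and each current active set $C$ meeting it, add the convex set $r^{-1}(C\cap\varphi)$, with parent $C$.

This is an extension. An earlier active set, or another set of the same step, can meet the new set only if it meets $C\cap\varphi$. The same holds for a passive set, because it either contains $\sigma$ or meets $\sigma$ only within the current polyhedron. At the end the active sets cover $Q$. Denote all the sets, active and passive, by $C_i$.

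### 5.3. Balls in a Smooth Domain

We now find a smooth star-shaped domain $\Omega\subset\mathbb R^n$ and a finite set $V\subset\operatorname{int}\Omega$ with two properties.

- Joining the pairs of $V$ that lie in a common ball contained in $\Omega$ gives an extension of the previous graph.
- For each $y\in\partial\Omega$, the largest ball in $\Omega$ through $y$ has an active point of $V$ in its interior.

For small $\beta>0$, the functions $\phi_i(x)=\operatorname{dist}(x,C_i)+\beta^2\|x\|^2-\beta$ are strictly convex. The open sets $U_i=\{\phi_i<0\}$ contain the $C_i$ and have the same intersection graph. Choose a strictly convex body $Q_0\supset Q$ covered by the active $U_i$.

Take distinct numbers $t_i$, and let $m_i$ be $(t_i,t_i^2,t_i^3)$ minus the mean of these vectors. We may assume there are at least four indices. Put $g_i(z)=t_i^4+\langle m_i,z\rangle$ for $z\in\mathbb R^3$. As in Section 5.2, any two of the $g_i$ are somewhere the only smallest ones. Consider the compact convex body

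$$W=\{(x,z,\rho)\in Q_0\times\mathbb R^3\times\mathbb R:\ -R\le\rho\le g_i(z)-\kappa\phi_i(x)\ \text{ for all } i\}.$$

For $R$ large and $\kappa>0$ small, over every $x\in Q_0$ any two of the upper constraints are tight at a common point.

We use two kinds of open *caps* of $W$, defined by affine functions $\ell$:

$$\rho>g_i(z)-\kappa\ell(x)\qquad\text{and}\qquad \ell(x)>0 .$$

Their projections to $Q_0$ are $\{\phi_i<\ell\}$ and $\{\ell>0\}$. Two caps meet exactly when their projections meet. Represent $C_i$ by the cap of the first kind with $\ell=0$, which projects to $U_i\cap Q_0$.

Let $W^+$ be the compact set of points of $W$ at which an upper constraint is tight or $x\in\partial Q_0$. By strict convexity, each point of $W^+$ lies in a cap whose projection is contained in an active $U_i$. Cover $W^+$ by finitely many such caps, and add each with the corresponding parent $i$. This is an extension.

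Shrink the caps slightly, so that the open caps and the closed caps have the same intersection graph. This graph is now unchanged by small perturbations of the caps and of $W$. So is the property that the active open caps cover all boundary points having an outer normal with nonnegative $\rho$-component. Write $\xi=(x,z)\in\mathbb R^{n-1}$. After perturbation, we may assume that $W$ is smooth and positively curved, and that the caps are given by distinct inequalities

$$\rho+\langle p_a,\xi\rangle>c_a .$$

For a large constant $K$, associate with $(\xi,\rho)\in W$ the ball

$$b(\xi,\rho)=\{(p,t)\in\mathbb R^{n-1}\times\mathbb R:\ \|p\|^2+t^2\le K+2\rho+2\langle p,\xi\rangle\}.$$

Represent cap $a$ by the point $\big(p_a,\sqrt{K+2c_a-\|p_a\|^2}\big)$, and let $V$ be the set of these points. The point lies in the open or closed ball $b(\xi,\rho)$ exactly when $(\xi,\rho)$ lies in the open or closed cap, respectively.

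The union of the balls is

$$\Omega=\{(p,t):\|p\|^2+t^2\le K+2\psi(p)\},\qquad \psi(p)=\max_W\,(\rho+\langle p,\xi\rangle).$$

The function $\psi$ is smooth with bounded gradient. So for large $K$, the boundary of $\Omega$ is a smooth radial graph over the unit sphere.

A boundary point $(p,t)$ lies on the ball given by the maximizer for $\psi(p)$, and this ball has an active point in its interior. If $t\ne0$, the ball also touches $\partial\Omega$ at $(p,-t)$, so it is the largest ball in $\Omega$ through $(p,t)$. For $t=0$ the same follows by continuity, using this property of smooth surfaces:

$$\begin{gathered}\text{a tangent ball strictly smaller than an inscribed ball at the same point}\\ \text{stays inscribed when slid to nearby points of the surface.}\end{gathered}\tag{3}$$

Every ball in $\Omega$ is therefore contained in some $b(\xi,\rho)$. Both required properties follow.

### 5.4. Finitely Many Obstacles

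Given a closed set $E\subset\mathbb R^n$ of *obstacles*, call a closed ball or half-space *free* if its interior misses $E$. Let $\Gamma(V,E)$ join two points of $V$ if some free ball or half-space contains both. A nondegenerate limit of free sets is free, also when the obstacle sets converge. Section 5.3 produced the graph $\Gamma(V,\partial\Omega)$. We now extend it to a graph $\Gamma(V,E)$ in which $E$ is a finite set of active vertices.

Interpolating radial functions gives smooth domains $\Omega=\Omega_1,\dots,\Omega_q$, each in the interior of the next, with $\Omega_q$ a round ball. There is an $r_0>0$, independent of the step size, such that tangent balls of radius at most $r_0$ meet each boundary only at the point of tangency. Take the steps so small that a tangent ball of radius $r_0$ has points of the neighboring boundary on its side, if there is one, in its interior.

At stage $m$ we have finite sets $E\subset V\subset\operatorname{int}\Omega_m$, with $E$ active, and the graph $\Gamma(V,E\cup\partial\Omega_m)$. For $y\in\partial\Omega_m$, let $b_y$ be the largest free ball in $\Omega_m$ through $y$. The inductive hypothesis is that $b_y$ has an active vertex $a_y$ in its interior. It holds for $m=1$, with $E$ empty.

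Add a finite, sufficiently dense set $E_m\subset\partial\Omega_m$ to both $V$ and $E$. Replace the obstacle $\partial\Omega_m$ by $\partial\Omega_{m+1}$, or by nothing if $m=q$. Old edges persist, and by passage to the limit no new edges arise among old vertices.

We claim that each point of $E_m$ has an old active vertex that is equal or adjacent to it and to all its neighbors. Take a sequence of increasingly dense sets, with points $y_j\to y$. It suffices to show that $a_y$ serves for large $j$, and we may pass to subsequences.

- An old neighbor of the $y_j$ lies, in the limit, in $b_y$. It is therefore equal or adjacent to $a_y$.
- Let $y_j'\to y'$ be new vertices equal or adjacent to $y_j$. Free sets on the outer side touch $\partial\Omega_m$ only once. So either $y'=y$, or an inner free ball touches both points. In both cases $b_{y'}=b_y$. Shrink this ball slightly and slide it by (3). This shows that $y'_j$ is adjacent to $a_y$.

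The claim follows, and the new graph is an extension.

If $m<q$, we must restore the hypothesis. For $y\in\partial\Omega_{m+1}$, the ball $b_y$ has radius less than $r_0$, because $E_m$ is dense. So it is stopped by a point of $E$, and its radius is bounded below independently of $y$.

For each $x\in E$ and each signed coordinate vector $e$, add a vertex $x+\lambda e$ that is not an obstacle. Add these one at a time, each with its own small $\lambda$. Such a vertex is adjacent to $x$, and by passage to the limit all its other neighbors are adjacent to $x$. So $x$ can be its parent. Every $b_y$ now has one of these vertices in its interior.

After stage $q$ the obstacle set is finite. All vertices outside $E_q$ lie in the interior of the convex hull of $E_q$. A free half-space therefore meets $V$ only in points of a hyperplane section of the round sphere $\partial\Omega_q$, and a large free ball contains these as well. Thus every edge of the final graph $\Gamma=\Gamma(V,E)$ is given by a ball.

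### 5.5. Pointers on the Sphere

In $\Gamma$ only obstacles can block an edge, whereas in a Delaunay graph every pointer can. We remove this difference with additional coordinates, which also supply the marks.

For $s=(s_0,\dots,s_4)$ put

$$U(s)=(\gamma(s_0),\dots,\gamma(s_4))/\sqrt5\in\mathbb S^{19}.$$

Give each $v\in V$ an *anchor* $s^v$, with distinct anchors differing in every coordinate. Since $V$ may be taken large, we can arrange that the $U(s^v)$ positively span $\mathbb R^{20}$. For small $\sigma>0$ define

$$[y,s]=\big(\sigma y,\ r_yU(s)\big)\in\mathbb S^{n+19}=\mathbb S^D,\qquad r_y=\sqrt{1-\sigma^2\|y\|^2},$$

and call $y$ the *label* of this point. With $e=(1,0,0,0,0)$, we use two kinds of pointers:

- a *main* pointer $[v,s^v]$ for each $v\in V$, marked by the span of its derivatives in $s_1,\dots,s_4$;
- unmarked *auxiliary* pointers $[x,s^v\pm\sigma^{3/2}e]$ for all $x\in E$ and $v\in V$.

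Two pointers are adjacent when both maximize a nonzero linear function $(X,Z)\in\mathbb R^n\times\mathbb R^{20}$. We write $f(s)=\langle Z,U(s)\rangle$.

*Adjacent pointers have equal or adjacent labels.* Let $\rho$ be the maximum of $f$ over the auxiliary parameters. By positive spanning, $\|Z\|=O(\rho)$. Comparing each anchor with its two displaced parameters gives $f(s^v)\le\rho+O(\sigma^3\rho)$. So the label $u$ of a maximizing pointer satisfies

$$\sigma\langle X,u-x\rangle-\tfrac12\sigma^2\rho\,(\|u\|^2-\|x\|^2)\ge-O(\sigma^3\rho)\qquad\text{for all }x\in E .$$

Divide by $\sigma\|X\|+\sigma^2\rho$ and let $\sigma\to0$ along a subsequence. The limit describes a free ball or half-space containing both labels, unless they coincide.

*The main pointer of $v$ has a good edge to every other pointer whose label $u$ is equal or adjacent to $v$.* Let that pointer belong to the anchor $s^w$, and let $c$ be the center of a free ball containing $u$ and $v$.

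If the other pointer is auxiliary, move $c$ a distance $\sigma^{3/2}$ toward $u$. Then $u$ is the nearest obstacle to $c$, by a margin of at least order $\sigma^{3/2}$. No obstacle is nearer than $v$ by more than $O(\sigma^{3/2})$.

Take $X=\sigma c$. Up to a common constant, the value at $[y,s]$ is

$$f(s)-\tfrac12\sigma^2\|y-c\|^2+O\big(\sigma^4+\sigma^2|f(s)-1|\big). \tag{4}$$

By the properties of $\gamma$, we can start with an $f$ whose maximum is 1, attained nondegenerately at $s^v$ and $s^w$ and at no other anchor. We can then prescribe small changes of its values and gradients at these anchors independently. Pointers at the other anchors stay lower by a constant. Keep $f(s^v)=1$. By symmetry between $e$ and $-e$, there are three cases.

1. *The other pointer is a main pointer.* Keep both gradients zero, and change $f(s^w)$ by $O(\sigma^2)$ to produce a tie. By (4), the auxiliary pointers at both anchors are lower by at least order $\sigma^3$. Directness holds because the two gradients and the difference of the two values can be varied independently.

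2. *It is $[u,s^w+\sigma^{3/2}e]$ with $w\ne v$.* Keep the gradient at $s^v$ zero. Make the gradient at $s^w$ equal to $\sigma^{1/4}e$, and adjust $f(s^w)$ to produce a tie. Pointers at $s^w$ and at $s^w-\sigma^{3/2}e$ are lower by order $\sigma^{7/4}$. The other pointers at $s^w+\sigma^{3/2}e$ are lower by at least order $\sigma^{7/2}$. The auxiliary pointers at the anchor $s^v$ lose order $\sigma^3$ through $f$ and gain at most $O(\sigma^{7/2})$.

3. *It is $[u,s^v+\sigma^{3/2}e]$.* Make the gradient at $s^v$ equal to $\kappa e$. For $\kappa=0$ the main pointer is higher, and for $\kappa=\sigma^{1/4}$ it is lower. An intermediate value gives a tie. The other pointers at $s^v+\sigma^{3/2}e$ are lower as in case 2, and those at $s^v-\sigma^{3/2}e$ are lower by at least order $\sigma^3$.

In each case exactly the two pointers are maximal, and the linear function vanishes on their marks. So the edge is good.

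Finally, repair any edges between auxiliary pointers that lack a strict contact. The configuration is now good, and the main pointers span $\Gamma$. An auxiliary pointer with label $x$ is adjacent to the main pointer of $x$, and so are all its other neighbors. The graph is therefore an extension of $\Gamma$ whose parents are main pointers. This proves Theorem 4. ■

## 6. A COMMON NETWORK FOR TWO REGIONS

*Proof of Theorem 2.* Choose $h\le\varepsilon/6$ small. Each step below is carried out for both regions. We describe one side; primes denote the other.

**(i) Start with fine networks.** Theorem 3 gives a configuration in $M$ with graph $(H,T)$. Fix $o\in T$. Since $h$ is small, $o$ has a non-neighbor. All later changes are so small that (2) persists.

**(ii) Fold them.** Theorem 4 realizes an extension $A$ of $(H,T)$ on $\mathbb S^{D'}$. Likewise $A'$ is realized on $\mathbb S^D$.

**(iii) Imitate the extension in its own region.** Extend $A$ by a last vertex $z$ joined only to $o$. By Lemma 2(b), we obtain in $M$ an extension $B$ of this graph. The neighbors of $z$ other than $o$ are unmarked and have parent $o$.

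Take $z$ as the origin, and let $x_0\in\Sigma_o$ be a strict contact of $z$ and $o$. Choose a 4-dimensional subspace $N$ that is orthogonal to $x_0$ and parallel to both $\Sigma_o$ and the bisector. Fix $r>0$ so small that all points $x_0+r\tau$, with $\tau$ a unit vector of $N$, are strict contacts.

**(iv) Enclose the folded network.** On the sphere carrying $A'$, use Lemma 2(a) to attach a path $o',p,p^*$. Only the copies of $o'$ and their descendants are doubled or pruned, so the required non-neighbor exists. The vertex $p^*$ has a single copy, whose neighbors are the copies of $p$. Call these the *inner* pointers. By doubling, arrange that their number $s$ is the same on both spheres.

Now prune all neighbors of $p^*$. Call the $5s$ guards the *outer* pointers. Double inner pointers until there are $5s$ of them too. The inner and outer pointers together form a clique. Apart from this clique, the inner pointers are adjacent only to the copies of $o'$, and the outer pointers only to $p^*$.

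Project stereographically from $p^*$ and discard it. This gives a good configuration $Y'\subset\mathbb R^D$ in which only the outer pointers have unbounded Voronoi polyhedra. In the coordinates of Lemma 1, the projection is the inversion $x\mapsto\delta x/\|x\|^2$. So the outer pointers lie at $\tau_j+O(\delta)$, where the $\tau_j$ are distinct unit vectors of a 4-dimensional subspace. Rotate this subspace to $N$. If the pruning was done with $\delta$ small enough, the linear function $\langle x_0+r\tau_j,\cdot\rangle$ has its unique maximum on $Y'$ at the $j$th outer pointer.

**(v) Insert it.** Replace $z$ by a very small scaled copy of $Y'$. The edges inside $Y'$ stay good, and only outer pointers can be adjacent to pointers outside $Y'$. By (iv), the $j$th outer pointer has a strict contact with $o$ on $\Sigma_o$, near $x_0+r\tau_j$. Its other outside neighbors are former neighbors of $z$. These edges join unmarked pointers, and we repair them if necessary.

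Let $\Pi$ be the set of outer pointers in $M$, and let $B_+$ be the graph on $\Pi$ and the vertices of $B$ other than $z$. Let $A_+$ be $A$ together with a clique $\Pi$ joined to $o$. Every vertex of $B\setminus A$ adjacent to $\Pi$ has parent $o$. So $B_+$ is an extension of $A_+$, and each of its parents is $o$ or a parent used in $A$.

**(vi) Imitate the additional vertices.** Identify $\Pi$ with the set of inner pointers in $M'$, and $\Pi'$ with the set of inner pointers in $M$. All four sets have $5s$ members, which we now regard as separate passive vertices.

The cluster inserted in $M'$ consists of a blow-up of $A_+$ and the clique $\Pi'$. Every parent needed for $B_+$ has a copy there with a 4-dimensional mark. By Lemma 2(a), we can extend the blow-up of $A_+$ to a blow-up of $B_+$. Do the same for $B'_+$ in $M$.

**(vii) Equalize the twins.** Let $G_0$ be the disjoint union of $B_+$ and $B'_+$, with all edges between $\Pi$ and $\Pi'$ added. The graphs in $M$ and in $M'$ are now both blow-ups of $G_0$.

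A vertex with several copies is $o$, $o'$, or a parent used in $A$ or $A'$. It has a marked copy in both regions: in one by Lemma 2(b), and in the other by Theorem 4. Double it in whichever region it has fewer copies, until the numbers agree. Doubling creates no other vertices, so this ends with isomorphic graphs.

Both configurations are good, hence stable. Both satisfy (2), hence are $\varepsilon$-fine. ■

## 7. SUMMARY AND CONCLUSION

We asked how much of the topology of a feature manifold is contained in the connectivity formed by the competitive Hebb rule. A fine network always contains the fundamental group. For simply connected regions of dimension at least 28, fineness guarantees nothing more: any two of them have a common perfectly topology preserving map at every resolution. The failure lies in the graph itself, so no choice of complex or other processing of the graph can correct it.

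With homogeneous pointers, by contrast, common networks at all resolutions force a homeomorphism. Guarantees about dimension or higher homology that cover all regions must therefore use something beyond fineness and connectivity, such as the spacing or the positions of the pointers.

We have not tried to optimize the number 28. The proof does not cover lower dimensions, curved submanifolds of positive codimension, or pairs of regions with the same nontrivial fundamental group. It also concerns only which connections exist. Whether the connection strengths determine the topology that the graph misses is left open.
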